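# A Short Convergence Proof for Projective Splitting with Two Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Eckstein–Svaiter convergence theorem for projective splitting with two maximal monotone operators on a real Hilbert space. The assumptions are that the sum has a zero, that the proximal and relaxation parameters stay in compact subintervals of $(0,\infty)$ and $(0,2)$ respectively, and that the coupling condition $\inf_k\{\mu_k/\lambda_k-\alpha_k^2/4\}>0$ holds. The method then halts at a solution or converges weakly to one. The proof rests on one estimate, obtained by completing a square. At the iterates, this estimate drives the residuals to zero. At a weak limit point, the same estimate shows that the point is a solution. Thus no separate theorem on weak limits of monotone graphs is needed, and the only result about monotone operators that we use is Minty's theorem, which is already required to define the method.

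## 1 Introduction

This paper concerns the *projective splitting* method of Eckstein and Svaiter [5] for the inclusion

$$0\in A(z)+B(z), \tag{1}$$

in which $A$ and $B$ are maximal monotone operators on a real Hilbert space $\mathcal H$. Each iteration evaluates one resolvent of each operator, builds a halfspace in $\mathcal H\times\mathcal H$ from the results, and takes a relaxed projection onto it. The main theorem of [5], its Proposition 9, says that the method halts at a solution or converges weakly to one. It assumes that (1) is solvable, that the parameters obey the uniform bounds stated in Section 3, and that $\mathcal H$ is finite-dimensional or $A+B$ is maximal.

The delicate point is to show that weak limit points are solutions, since the graphs of $A$ and $B$ need not be weakly closed. The original proof first establishes Fejér monotonicity, an eigenvalue bound, and a boundedness lemma for resolvents. It then settles this point in an appendix, by a limit theorem that uses the maximality of $A+B$. Later work offers two kinds of improvement.

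*Sharper limit theorems* replace the appendix. Bauschke [2] showed that the maximality of the sum is unnecessary, by applying the demiclosedness principle to an auxiliary firmly nonexpansive map on a product space. Svaiter [11] proved a Banach space version using Fitzpatrick functions. Alotaibi, Combettes and Shahzad [1] analyze the parallel form of the method, for composite problems, by combining such a limit theorem with a general theorem on Fejér monotone iterations.

*Primal-dual reformulations* instead seek a zero of $(z,w)\mapsto (A(z)+w)\times(B^{-1}(w)-z)$. Projective splitting can then be treated within the frameworks of Bùi and Combettes [4] or Giselsson [6]; see also [3]. Given the abstract theorem [4, Theorem 4.2], this route is brief. In full, it requires the maximality of the primal-dual operator, obtained from a sum theorem, the weak-strong sequential closedness of its graph, and a convergence theorem for halfspace projections. One must also identify the iteration as a warped resolvent step and estimate its kernel.

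Our proof has no counterpart to either the limit theorem or the reformulation. The idea is to *carry out the resolvent step of the algorithm once more, at the weak limit point*. This produces a fixed affine function, which by monotonicity is asymptotically nonpositive along the iterates, and hence nonpositive at the limit point. The estimate already needed for the iterates then says that this point is a solution. Every proof just described needs an estimate of this kind; here it is the only lemma. We obtain the full theorem, with all its parameters and, as in [2], without the maximality of $A+B$.

The ingredients have precedents, and the contribution is the way they are combined. The separators and the Fejér argument come from [5]. Estimates like our Lemma 1 appear in [5, Proposition 7] and [7, Lemma 4.1]. Separators built at an arbitrary point are used in [5, Lemma 5] to show that the extended solution set is closed and convex; compare [1, Proposition 2.2(iii)]. Passing to the limit against a fixed point of a monotone graph is the classical device of Minty and Browder. The description of monotonicity by a quadratic form is developed by Simons [10], and our final uniqueness argument is Opial's [9].

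Section 2 sets up the separators, and Section 3 states the algorithm and gives the whole proof. Section 4 comments on variants and is not needed for the theorem.

## 2 The set $S_{\mathrm e}(A,B)$ and its separators

We use two standard results without proof.

- *Minty's theorem* [8]: if $T$ is maximal monotone on $\mathcal H$, $\lambda>0$ and $c\in\mathcal H$, then exactly one pair $(x,t)$ satisfies $t\in T(x)$ and $x+\lambda t=c$.
- Every bounded sequence in a Hilbert space has a weakly convergent subsequence. Consequently, a bounded sequence with only one weak limit point (that is, weak subsequential limit) converges weakly.

Give $\mathcal H\times\mathcal H$ the product inner product, and define

$$\mathcal B=\{(x,b)\mid b\in B(x)\},\qquad \mathcal A=\{(y,-a)\mid a\in A(y)\},\qquad S_{\mathrm e}(A,B)=\mathcal A\cap\mathcal B .$$

A point $z$ solves (1) exactly when $(z,w)\in S_{\mathrm e}(A,B)$ for some $w$.

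Let $q(z,w)=\langle z,w\rangle$. This quadratic form is Lipschitz on bounded sets, and the monotonicity of $A$ and $B$ reads

$$q(v'-v)\le 0\le q(u'-u)\qquad \forall\,u,u'\in\mathcal B,\quad v,v'\in\mathcal A. \tag{2}$$

For $u=(x,b)\in\mathcal B$ and $v=(y,-a)\in\mathcal A$, the separator of [5] is the following function of $p=(z,w)$:

$$\varphi_{u,v}(p)\;=\;q(p-v)-q(p-u)\;=\;\langle z-y,a+w\rangle+\langle z-x,b-w\rangle. \tag{3}$$

The terms $\langle z,w\rangle$ cancel, so $\varphi_{u,v}$ is continuous and affine, and therefore weakly continuous. Moreover,

$$\nabla\varphi_{u,v}=(a+b,\;x-y),\qquad \|\nabla\varphi_{u,v}\|=\|u-v\|. \tag{4}$$

By (2), $\varphi_{u,v}\le0$ on $S_{\mathrm e}(A,B)$.

## 3 The projective splitting family and its convergence

Fix constants $0<\underline\lambda\le\overline\lambda$, $\;0<\underline\rho\le\overline\rho<2$ and $\gamma>0$. Call $(\lambda,\mu,\alpha)\in\mathbb R^3$ *admissible* if

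$$\lambda,\mu\in[\underline\lambda,\overline\lambda],\qquad \mu/\lambda-\alpha^2/4\ge\gamma. \tag{5}$$

For such a triple, the *trial pair* at $p=(z,w)$ consists of the points $u=(x,b)\in\mathcal B$ and $v=(y,-a)\in\mathcal A$ determined by

$$x+\lambda b=z+\lambda w,\qquad y+\mu a=(1-\alpha)z+\alpha x-\mu w. \tag{6}$$

By Minty's theorem, applied first to $B$ and then to $A$, there is exactly one trial pair at every $p\in\mathcal H\times\mathcal H$.

**Algorithm 1 (Eckstein and Svaiter)** *Take any $p^0=(z^0,w^0)\in\mathcal H\times\mathcal H$. For $k=0,1,\dots$:*

1. *Select an admissible triple $(\lambda_k,\mu_k,\alpha_k)$, and compute the trial pair $u^k=(x^k,b^k)$, $v^k=(y^k,-a^k)$ at $p^k=(z^k,w^k)$. If $u^k=v^k$, put $p^{k+1}=u^k$ and halt.*
2. *Select $\rho_k\in[\underline\rho,\overline\rho]$, write $\varphi_k=\varphi_{u^k,v^k}$, and put*
$$\sigma_k=\frac{\varphi_k(p^k)}{\|\nabla\varphi_k\|^2},\qquad p^{k+1}=p^k-\rho_k\sigma_k\nabla\varphi_k .$$

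In view of (3) and (4), this is Algorithm 3 of [5]. The existence of $\gamma$ is exactly the hypothesis $\inf_k\{\mu_k/\lambda_k-(\alpha_k/2)^2\}>0$ of Proposition 9 there.

**Lemma 1** *There is a constant $C>0$, depending only on $\underline\lambda$, $\overline\lambda$ and $\gamma$, such that for every $p\in\mathcal H\times\mathcal H$ and every admissible triple, the trial pair $u,v$ at $p$ satisfies*

$$\big(\|p-u\|+\|p-v\|\big)^2\le C\,\varphi_{u,v}(p). \tag{7}$$

*Proof.* With $r=b-w$ and $s=a+w$, the equations (6) become

$$p-u=(\lambda r,\,-r),\qquad p-v=(\alpha\lambda r+\mu s,\;s). \tag{8}$$

Put $t=r+\alpha s/2$. Substituting (8) into (3) and completing the square gives

$$\varphi_{u,v}(p)=\lambda\|r\|^2+\alpha\lambda\langle r,s\rangle+\mu\|s\|^2=\lambda\Big[\|t\|^2+\Big(\frac\mu\lambda-\frac{\alpha^2}{4}\Big)\|s\|^2\Big].$$

Hence $\underline\lambda\min\{1,\gamma\}\,(\|t\|^2+\|s\|^2)\le\varphi_{u,v}(p)$. Since $r=t-\alpha s/2$, the four components in (8) are linear combinations of $t$ and $s$. Their coefficients are uniformly bounded, because (5) gives $\lambda,\mu\le\overline\lambda$ and $\alpha^2\le4\overline\lambda/\underline\lambda$. This proves (7). □

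**Proposition 2** *Let $A$ and $B$ be maximal monotone, and suppose that (1) has a solution. Then either Algorithm 1 halts with $p^{k+1}\in S_{\mathrm e}(A,B)$, or there is a point $(z^\infty,w^\infty)\in S_{\mathrm e}(A,B)$ such that, in the weak topology,*

$$z^k,\;x^k,\;y^k\to z^\infty,\qquad w^k,\;b^k\to w^\infty,\qquad a^k\to-w^\infty .$$

*In particular, $0\in A(z^\infty)+B(z^\infty)$.*

*Proof.* If the algorithm halts, then $p^{k+1}=u^k=v^k\in\mathcal A\cap\mathcal B$. Suppose that it does not.

*The residuals vanish.* By (4) and (7), $0<\|\nabla\varphi_k\|^2=\|u^k-v^k\|^2\le C\varphi_k(p^k)$, so $\sigma_k\ge1/C$. Let $p^*$ be any point of the nonempty set $S_{\mathrm e}(A,B)$. Then $\langle p^k-p^*,\nabla\varphi_k\rangle=\varphi_k(p^k)-\varphi_k(p^*)\ge\varphi_k(p^k)$, and expanding the square yields

$$\begin{aligned}\|p^{k+1}-p^*\|^2&\le\|p^k-p^*\|^2-\rho_k(2-\rho_k)\,\sigma_k\,\varphi_k(p^k)\\ &\le\|p^k-p^*\|^2-\underline\rho(2-\overline\rho)\,C^{-1}\varphi_k(p^k).\end{aligned}$$

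Thus $\|p^k-p^*\|$ converges, $\{p^k\}$ is bounded, and $\varphi_k(p^k)\to0$. By (7),

$$\|p^k-u^k\|\to0,\qquad\|p^k-v^k\|\to0. \tag{9}$$

*Weak limit points are solutions.* Let $\bar p$ be a weak limit point of $\{p^k\}$, and let $u,v$ be the trial pair at $\bar p$ for the triple $(\lambda_0,\mu_0,\alpha_0)$. Since $q$ is Lipschitz on bounded sets, (9) lets us replace $p^k$ by $v^k$ in the first term of (3) and by $u^k$ in the second. Then (2) gives

$$\varphi_{u,v}(p^k)=q(v^k-v)-q(u^k-u)+o(1)\le o(1).$$

By weak continuity, $\varphi_{u,v}(\bar p)\le0$. Now (7), applied at $\bar p$, forces $\bar p=u=v\in S_{\mathrm e}(A,B)$.

*There is only one weak limit point.* Let $\bar p$ and $\tilde p$ be weak limit points. Both lie in $S_{\mathrm e}(A,B)$, so the function $\psi(p)=\|p-\bar p\|^2-\|p-\tilde p\|^2$ converges along $\{p^k\}$. Like (3), it is continuous and affine, so its limit equals both $\psi(\bar p)=-\|\bar p-\tilde p\|^2$ and $\psi(\tilde p)=\|\bar p-\tilde p\|^2$. Hence $\bar p=\tilde p$.

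The bounded sequence $\{p^k\}$ therefore converges weakly to a point $(z^\infty,w^\infty)\in S_{\mathrm e}(A,B)$. By (9), so do $u^k=(x^k,b^k)$ and $v^k=(y^k,-a^k)$. □

Proposition 2 contains Proposition 9 of [5]. The statement there omits the word "weakly" for $\{a^k\}$, but the last paragraph of its proof shows that weak convergence is meant. In finite dimension, all these limits are strong.

## 4 Variants and special cases

### 4.1 Other choices of the pair

The proof uses the equations (6) only through (7). Proposition 2 therefore holds for any rule that chooses $u^k\in\mathcal B$ and $v^k\in\mathcal A$ satisfying (7) at $p^k$, with a constant independent of $k$. At the limit point, one may use the trial pair with $\lambda=\mu=1$ and $\alpha=0$.

For example, interchanging $A$ with $B$, $(y,a)$ with $(x,b)$, and $w$ with $-w$ leaves both sides of (7) unchanged. The operators may thus be processed in either order at each iteration, as remarked in [5]. The scaled method of [5, Section 5.1] is also covered, by applying Proposition 2 to $\eta A$ and $\eta B$ for a fixed $\eta>0$.

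### 4.2 The Douglas–Rachford boundary

The parameters $\lambda=\mu=1$, $\alpha=2$, which correspond to Douglas–Rachford splitting, are excluded here as they are in [5]. For them, the identity in the proof of Lemma 1 reduces to $\varphi_{u,v}(p)=\|r+s\|^2$, which does not control $r$ and $s$ separately. Indeed, if $A=B=0$ and $p=(0,w)$ with $w\ne0$, then $u=v=(w,0)\neq p$ while $\varphi_{u,v}(p)=0$. So (7) fails in this case, which is treated by a different Fejér argument in [11].
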